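# Variance Replaces Intrinsic Dimension in the Query Complexity of Multifidelity Active Subspaces with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of high-fidelity evaluations needed to estimate the active subspace matrix $H=\mathbb E[\nabla f\nabla f^T]$ to operator-norm error $\varepsilon$, with probability $2/3$. The input is standard Gaussian, $\|H\|\le1$, and a low-fidelity model is available at no cost, with gradient error uniformly at most $\tau\le1$. If $\operatorname{tr}H\le\delta$, the control variate estimator of Lam, Zahm, Marzouk, and Willcox can need order $\delta\tau^2/\varepsilon^2$ evaluations. We show that the factor $\delta$ can be replaced by $\nu_*=\min\{\nu,\delta/\log\delta\}$, where $\nu$ bounds the variance of $f$, up to an additive term $\log^4\min\{\tau/\varepsilon,\delta\}$. Conversely, for $\varepsilon\le c\tau/\sqrt{\log\nu_*}$, every adaptive method needs order $\nu_*\tau^2/\varepsilon^2$ evaluations in the worst case over ambient dimensions, even to find one active direction. Thus bounded variance removes all dependence on the intrinsic dimension. Without a variance bound, the best possible saving is exactly of order $\log\delta$. The proof of this last fact uses a dimension-free inequality that controls the covariance spectrum of a map on Gaussian space by a Schatten norm of its Jacobian.

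**AMS subject classifications.** 65C05, 65Y20, 60B20, 60E15

## 1. Introduction

Models with many inputs are often simplified by restricting them to the directions along which the output changes most. The active subspace method takes these directions from the leading eigenvectors of the second moment matrix $H$ of the gradient [2, 3]. Estimating $H$ is expensive when each gradient requires a large simulation. Lam, Zahm, Marzouk, and Willcox [1] reduced this cost by using a cheap gradient as a control variate. Their sufficient number of high-fidelity samples for relative error $\varepsilon$ contains the term
$$\varepsilon^{-2}\,\theta^2\,\delta_H^2\,\log(2d),\tag{1.1}$$
where $d$ is the ambient dimension, $\delta_H=\operatorname{tr}H/\|H\|$ is the intrinsic dimension, and $\theta$ is the relative error of the cheap gradient [1, Proposition 4.1]. One factor $\delta_H$ converts $\theta^2$ to the scale of $\|H\|$. We ask whether the other factor is necessary.

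Several lines of work bear on this question. Single-fidelity sample sizes are analyzed in [4, 5], and [4] also bounds the bias caused by inexact gradients. Multilevel active subspaces [6] fit a separate subspace to each correction in a model hierarchy. Multifidelity covariance estimators [7] and matrix-valued control variates [8] apply to general random vectors. None of these methods uses the fact that the sampled vectors are curl-free to reduce variance. Integration by parts is a standard source of control variates [9], but we know of no earlier use of it that changes the dimension dependence in (1.1). We also know of no published lower bound for this problem.

In this paper, we show that the gradient structure changes the answer for Gaussian inputs. When $\theta^2\delta_H\le1$ and the low-fidelity model is free, the second factor $\delta_H$ can be replaced by
$$\min\Big\{\frac{\operatorname{Var}f}{\|H\|},\ \frac{\delta_H}{\log\delta_H}\Big\},$$
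up to an additive polylogarithmic term. For small $\varepsilon$, no method does better in the worst case. In terms of the parameters of [1] alone, the optimal count is then of order $\varepsilon^{-2}\theta^2\delta_H^2/\log\delta_H$, with a logarithm in the denominator.

Section 2 sets up the query model, and Section 3 describes the estimators. Section 4 states the bounds. Section 5 gives two analytical examples, one of which yields the lower bound, and Section 6 concludes. Proofs are collected in Appendix A.

## 2. Active subspace and query model

Let $X\sim\mathcal N(0,I_d)$. For a $C^1$ function $\psi$ with square-integrable gradient, write $G(\psi)=\mathbb E[\nabla\psi(X)\nabla\psi(X)^T]$. The high-fidelity model is $f$, the low-fidelity model is $g$, and $H=G(f)$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{S_p}$ for the operator, Frobenius, and Schatten norms. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are positive and absolute.

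**Definition 2.1** (Model class). Let $0<\tau\le1$ and $\nu,\delta\in[3,\infty]$, not both infinite. The class $\mathcal F(\tau,\nu,\delta)$ consists of all pairs $(f,g)$, in all dimensions $d$, such that
$$\|H\|\le1,\qquad \sup_x|\nabla f(x)-\nabla g(x)|\le\tau,\qquad \operatorname{Var}f(X)\le\nu,\qquad \operatorname{tr}H\le\delta .$$
We set $\nu_*=\min\{\nu,\delta/\log\delta\}$.

When $\|H\|=1$ and $\operatorname{tr}H=\delta$, the parameters of [1] are $\delta_H=\delta$ and $\theta=\tau/\sqrt\delta$. We do not need the further assumption of [1] that $|\nabla f|^2\le\beta^2\operatorname{tr}H$. For bounded $\beta$, the range $\tau\lesssim1$ contains the regime where (1.1) improves on the single-fidelity bound of [1].

**Definition 2.2** (Minimax error). An algorithm knows $g,\tau,\nu,\delta$. It observes $(f(x),\nabla f(x))$ at no more than $m$ points, which it may choose randomly and adaptively. Let $e_m$ be the infimum of those $\varepsilon$ for which some algorithm achieves $\|\widehat H-H\|\le\varepsilon$ with probability at least $2/3$ on every pair in the class.

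We use standard Gaussian calculus. Let $\partial_u^*=u\cdot x-\partial_u$, let $N=\sum_i\partial_i^*\partial_i$, and let $T_s=e^{-sN}$ be the Ornstein–Uhlenbeck semigroup. The degree-$n$ Hermite component $\psi_n$ of $\psi$ satisfies $N\psi_n=n\psi_n$. The operator $\partial_i^*\partial_j$ preserves degree, and
$$G(\psi)=\sum_nG(\psi_n),\qquad \operatorname{tr}G(\psi_n)=n\|\psi_n\|_{L^2}^2,\qquad \|\partial_u^*\phi\|_{L^2}^2=\|\partial_u\phi\|_{L^2}^2+|u|^2\|\phi\|_{L^2}^2.\tag{2.1}$$

## 3. Multifidelity estimation by integration by parts

Put $w=(f-g)/\tau$, so that $|\nabla w|\le1$. Define $\Sigma=G(w)$ and $L(\psi)=\mathbb E[\nabla w\nabla\psi^T]$. Then
$$H=G(g)+\tau\big(L(g)+L(g)^T\big)+\tau^2\Sigma.\tag{3.1}$$
The first term is known. The sample mean for $\Sigma$ has root mean square Frobenius error at most $m^{-1/2}$. The task is therefore to estimate $L(g)$.

The assumptions give
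$$\|G(g)\|\le4,\qquad\operatorname{tr}G(g)\le4\delta,\qquad\operatorname{Var}g\le4\nu .$$
Truncating the Hermite expansion of $g$ preserves these bounds and changes $L(g)$ by an arbitrarily small amount. We therefore treat the argument of $L$ as a polynomial.

### 3.1. Resolvent estimator

Fix $R\ge2$ and draw a pilot sample of $\nabla w$. Let $P$ project onto the eigenvectors of its empirical second moment matrix whose eigenvalues are at least $1/R$, and let $Q=I-P$. Call these eigenvalues $1/\kappa_1,\dots,1/\kappa_r$, and put $K=\operatorname{diag}(\kappa_i)$. Then
$$r\le R,\qquad 1\le\kappa_i\le R,\qquad \sum_i1/\kappa_i\le1.$$
Rotate coordinates so that these eigenvectors come first.

**Definition 3.1** (Resolvent integrand). For a polynomial $\psi$, put $\psi^{(i)}=(\kappa_i+N)^{-1}\psi$. For $i\le r$ and $j\le d$, define
$$A_{ij}=\kappa_i\,\partial_iw\;\partial_j\psi^{(i)},\qquad B_{ij}=\nabla w\cdot\nabla\big(\partial_i^*\partial_j\psi^{(i)}\big).$$

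One query gives the whole matrix $A+B$ at a point. It is unbiased for $PL(\psi)$, because
$$\mathbb E[A_{ij}+B_{ij}]=\mathbb E\big[w\,(\kappa_i+N)\partial_i^*\partial_j\psi^{(i)}\big]=\mathbb E[w\,\partial_i^*\partial_j\psi]=L(\psi)_{ij}.$$
The term $A$ treats Hermite degrees below $\kappa_i$ by direct sampling. The term $B$ treats higher degrees by moving derivatives between the two models.

### 3.2. Importance sampling

We use a mixture density of the kind familiar from weighted least squares [10]. Given known functions $S_1,S_2\ge0$, put
$$\omega=\tfrac13\big(1+S_1/\mathbb ES_1+S_2/\mathbb ES_2\big).$$
If only one function is specified, take $S_1=S_2$. If an $S_i$ vanishes identically, replace its ratio by $1$.

To estimate $\mathbb EY$, draw points from the density $\omega$ relative to the Gaussian measure and average $Y/\omega$. A second moment $\mathbb E\,q(Y)$, with $q$ a nonnegative quadratic form, becomes $\mathbb E[q(Y)/\omega]\le3\,\mathbb E\,q(Y)$. Moreover,
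$$S_i/\omega\le3\,\mathbb ES_i,\qquad \sqrt{S_i}/\omega\le\tfrac32\sqrt{\mathbb ES_i}.\tag{3.2}$$

**Algorithm 1** (for $\nu<\infty$ and $m\ge3\nu$).

1. Let $R$ be the largest number with $R\le\delta$ and $R(\nu+\log R)\le m$.
2. Compute $P$ and $K$ from $O(R\log R)$ pilot queries.
3. Estimate $PL(g)$ from $m$ weighted samples of $A+B$, with the weights of Property A.4.
4. If $R<\delta$, estimate $QL(g)$ by zero. Otherwise use $m$ weighted samples of $Q\nabla w\nabla g^T$, with $S_1=|\nabla g|^2$.
5. Estimate $\Sigma$ from $m$ samples and substitute into (3.1).

The bound $\delta/\log\delta$ requires a second integration by parts, described in Appendix A.4.

## 4. A non-asymptotic analysis of the query complexity

Our main results are the following upper and lower bounds.

**Proposition 4.1** (Upper bound). *For the class $\mathcal F(\tau,\nu,\delta)$ and every $m\ge2$,*
$$e_m^2\le\frac{C\tau^2}{m}\,\min\Big\{\nu+\log^4\min\{m,\delta\},\ \frac{\delta}{\log\delta}\Big\}.$$

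*Proof.* See Appendices A.2 and A.4. ∎

**Proposition 4.2** (Lower bound). *For the same class and every $m\ge1$,*
$$e_m^2\ge c\,\tau^2\min\Big\{\frac{\nu_*}{m},\ \frac1{\log\nu_*}\Big\}.$$
*The same bound holds for the easier task of returning a unit vector $u$ with small deficit $\|H\|-u^THu$. The hard pairs are smooth and satisfy $\|H\|\asymp1$ and $\beta^2\le18$.*

*Proof.* See Appendix A.5. ∎

Solving these inequalities for $m$ gives the number of queries.

**Corollary 4.3.** *Let $0<\varepsilon\le c\tau/\sqrt{\log\nu_*}$, and let $m(\varepsilon)$ be the least $m$ with $e_m\le\varepsilon$. Then*
$$\nu_*\frac{\tau^2}{\varepsilon^2}\ \lesssim\ m(\varepsilon)\ \lesssim\ \Big(\nu_*+\log^4\min\Big\{\frac\tau\varepsilon,\delta\Big\}\Big)\frac{\tau^2}{\varepsilon^2}.$$
*In particular, if $\nu=\infty$ and $\theta=\tau/\sqrt\delta$, then*
$$m(\varepsilon)\asymp\frac{\theta^2\delta^2}{\varepsilon^2\log\delta}.$$

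The case $\delta=\infty$ is allowed, so a bounded variance makes the cost independent of both the ambient and the intrinsic dimension. By (2.1), the ratio $\operatorname{tr}H/\operatorname{Var}f$ is the variance-weighted mean Hermite degree of $f$. The saving is therefore largest for models with much high-degree content.

The term $\delta/\log\delta$ in Proposition 4.1 comes from the following inequality.

**Proposition 4.4.** *Let $1<p<2$, and let $F:\mathbb R^d\to\mathbb R^D$ belong to the Gaussian Sobolev space $H^1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}F(X)$. For every integer $R\ge2$,*
$$\sum_{j>R}\lambda_j\le\frac{C_p}{\log R}\;\mathbb E\|\nabla F(X)\|_{S_p}^2,$$
*where $C_p$ depends only on $p$.*

*Proof.* See Appendix A.3. ∎

For $p=2$, the identity map shows that no dimension-free decay is possible. Section 5.2 shows that the rate $1/\log R$ is optimal. The proof starts from the tensorization argument behind Gross's inequality [11], applied to matrix entropy [12].

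## 5. Analytical examples

### 5.1. The control variate estimator does not benefit from small variance

With $m_1$ high-fidelity samples and an exactly known $G(g)$, the estimator of [1] has mean square Frobenius error $O(\tau^2\delta/m_1)$. This follows from
$$\|\nabla f\nabla f^T-\nabla g\nabla g^T\|_F\le\tau(|\nabla f|+|\nabla g|).$$
So the factor $\log(2d)$ in (1.1) is easy to remove. The factor $\delta$ is not.

To see this, take $n=\lfloor\delta\rfloor$, inputs $(z,t)\in\mathbb R\times\mathbb R^n$, and
$$g=\frac1{4\sqrt n}\sum_{j=1}^n\sin(\sqrt n\,t_j),\qquad f=g+\frac\tau2z .$$
This pair lies in $\mathcal F(\tau,3,\delta)$. The $(t,z)$ block of the estimator is $\frac{\tau}{2m_1}\sum_i\nabla_tg(X_i)$, whatever the number of low-fidelity samples. Its mean square error is of order $\tau^2\delta/m_1$. In contrast, Algorithm 1 has squared error $O(\tau^2\log^4m/m)$ with probability $2/3$, uniformly in $\delta$.

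### 5.2. A family that is hard for every method

Fix $n\ge3$. For $t\in\mathbb R^n$ and small $\eta>0$, consider the functions
$$\|t\|_\infty,\qquad \operatorname{sign}(t_j)\min\Big\{1,\ \big(|t_j|-\max_{i\ne j}|t_i|-3\eta\big)_+\Big\}\quad(j\le n).$$
Convolve them with a smooth radial mollifier of radius $\eta$, and call the results $\varphi$ and $\chi_j$. Then $|\nabla\varphi|\le1$, $|\chi_j|\le1$, and $|\nabla\chi_j|\le\sqrt2$. The $\chi_j$ have disjoint supports. The function $\varphi$ is invariant under signed permutations, while $\chi_j$ is odd in $t_j$ and even in the other coordinates.

Property A.6 shows that, for small $\eta$,
$$\mathbb E|\nabla\varphi|^2\ge\tfrac12,\qquad \operatorname{Var}\varphi\lesssim\frac1{\log n},\qquad \Gamma:=\sum_j\mathbb E[\chi_j\partial_j\varphi]\gtrsim\frac1{\sqrt{\log n}}.\tag{5.1}$$

We hide one sign in the support of each $\chi_j$. Fix $k\ge400$. Given $\sigma_j\in\{\pm1\}$, let $\Pi_j$ be a uniformly random orthogonal projector on $\mathbb R^{2k+1}$ of rank $k+(1+\sigma_j)/2$. Put
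$$\xi_j(y)=\tanh\Big(\sqrt{1+|\Pi_jy|^2}-\sqrt{1+|y-\Pi_jy|^2}\Big).$$
Then $|\xi_j|\le1$ and $|\nabla\xi_j|\le\sqrt2$. For inputs $(z,t,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^{2k+1}$, define
$$g=c_0\sqrt n\,\varphi(t)+\ell z,\qquad f=g+\frac{c_0\tau}4\sin(z)\sum_{j=1}^n\chi_j(t)\xi_j(y).\tag{5.2}$$
Here $c_0$ is a small absolute constant, and $\ell$ is chosen in Appendix A.5. The leading eigenvector of $H$ encodes all $n$ signs, but each query carries information about at most one of them.

The map $F=(\chi_1,\dots,\chi_n)$ also shows that Proposition 4.4 is sharp. Its Jacobian has rank at most one and norm at most $\sqrt2$. It is centered, and its covariance is a multiple of $I_n$ with trace at least $\Gamma^2\gtrsim1/\log n$.

## 6. Conclusions

We bounded the number of high-fidelity queries needed to estimate an active subspace matrix with Gaussian inputs and gradient error $\tau\le1$. The governing quantity is $\min\{\nu,\delta/\log\delta\}$. In the accuracy range of Corollary 4.3, the bounds match up to constants whenever $\nu\ge\log^4\min\{\tau/\varepsilon,\delta\}$. We do not know the correct additive logarithm for smaller $\nu$.

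The upper bounds count only high-fidelity queries. They apply exact Gaussian operators to $g$, and the estimator of Appendix A.4 uses a matrix field obtained by duality. Approximating these objects with a limited low-fidelity budget remains open.

## Appendix A. Proofs of main results

### A.1. Sampling estimates

We use two concentration results.

**Theorem A.1.**

(a) [13, Corollary 7.3.2] *Let $M_i$ be independent centered symmetric matrices with $\|M_i\|\le a$ and $\sum\mathbb EM_i^2\preceq V$. Then $\mathbb E\|\sum M_i\|\lesssim\sqrt{\|V\|l}+al$, where $l=\log(1+2\operatorname{tr}V/\|V\|)$.*

(b) [14, Corollary 2.2 and Lemma 2.5] *Let $Z=\sum\gamma_iY_i$, where the $\gamma_i$ are independent standard normals and the $Y_i$ are fixed matrices with at most $D\ge2$ rows and columns. Then $\mathbb E\|Z\|\lesssim\bar\sigma+\bar v\log^{3/2}D$, where*
$$\bar\sigma^2=\max\Big\{\Big\|\sum Y_iY_i^T\Big\|,\Big\|\sum Y_i^TY_i\Big\|\Big\},\qquad \bar v^2=\Big\|\sum\operatorname{vec}Y_i\,(\operatorname{vec}Y_i)^T\Big\|.$$

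Let $Z_1,\dots,Z_m\succeq0$ be i.i.d., with $\operatorname{tr}Z_i\le\rho$ and $\|\mathbb EZ_i\|\le s$, where $\rho\ge2$ and $s\ge1$. Their total variance is at most $m\rho\,\mathbb EZ_1$. Raise the top eigenvalue of this matrix to $m\rho s$ and apply (a). This gives
$$\mathbb E\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|\lesssim\sqrt{ms\rho\log\rho}+\rho\log\rho.\tag{A.1}$$

**Property A.2** (Pilot). *Let $\zeta$ be a random vector with $|\zeta|\le1$ and second moment matrix $\Sigma$. Construct $P,Q,K$ as in Section 3.1 from $\lceil CR\log R\rceil$ samples. With probability at least $0.99$,*
$$P\Sigma P\preceq3K^{-1}\ \text{ on the range of }P,\qquad\|Q\Sigma Q\|\le3/R.$$

*Proof.* Apply (A.1), with $\rho=R$ and $s=1$, to the outer products of $(\Sigma+I/R)^{-1/2}\zeta$. By Markov's inequality, with probability $0.99$ the empirical matrix satisfies $\Sigma-\widehat\Sigma\preceq\frac12(\Sigma+I/R)$. Hence $\Sigma\preceq2\widehat\Sigma+I/R$, which gives both claims. ∎

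**Property A.3** (Sample mean). *Let $b\ge2$ and $\sigma,v\ge1$. Suppose that a random matrix $Y$ satisfies*
$$\|Y\|_F\le b,\qquad \|\mathbb EYY^T\|,\ \|\mathbb EY^TY\|\le\sigma^2,\qquad \mathbb E\langle Y,M\rangle^2\le v^2\|M\|_F^2\ \text{ for all }M.$$
*Then, with probability at least $0.99$, the mean $\overline Y$ of $m$ independent copies satisfies*
$$\|\overline Y-\mathbb EY\|^2\lesssim\frac{\sigma^2+(v^2+b^2/m)\log^4b}{m}.$$

*Proof.* By Gaussian symmetrization, $m\,\mathbb E\|\overline Y-\mathbb EY\|\lesssim\mathbb E\|Z\|$, where $Z=\sum\gamma_iY_i$. Condition on the $Y_i$. Expanding the square gives
$$\mathbb E\|ZZ^T-\mathbb EZZ^T\|_F^2\le2\sum_{i,j}\|Y_iY_j^T\|_F^2=2\Big\|\sum Y_i^TY_i\Big\|_F^2 .$$
Therefore
$$\mathbb E\|Z\|^2\le\Big\|\sum Y_iY_i^T\Big\|+\sqrt2\,\Big\|\sum Y_i^TY_i\Big\|_F.\tag{A.2}$$

Let $P_1$ and $P_2$ be the spectral projectors of $\sum Y_iY_i^T$ and $\sum Y_i^TY_i$ for eigenvalues above $m/b^2$. Both sums have trace at most $mb^2$. So the projectors have rank at most $b^4$, and the discarded parts of the sums have Frobenius norm at most $m$.

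Apply (A.2) to $Z(I-P_2)$ and to $Z^T(I-P_1)$, and apply Theorem A.1(b) to $P_1ZP_2$. This yields
$$\mathbb E_\gamma\|Z\|\lesssim\bar\sigma+\sqrt m+\bar v\log^{3/2}b.$$
By (A.1), $\mathbb E\bar\sigma^2\lesssim m\sigma^2+b^2\log b$ and $\mathbb E\bar v^2\lesssim mv^2+b^2\log b$. Markov's inequality completes the proof. ∎

### A.2. Proof of Proposition 4.1: the variance bound

We work on the event of Property A.2 for $\zeta=\nabla w$.

**Property A.4** (Rows selected by the pilot). *Let $\psi$ be a polynomial with $\|G(\psi)\|\le16$ and $\operatorname{Var}\psi\le4\nu$, where $\nu\ge1$. Sample $A+B$ with the weights*
$$S_1=\int_0^\infty|\nabla T_s\psi|^2ds,\qquad S_2=\sum_{i\le r,\ j\le d}|\nabla\partial_i^*\partial_j\psi^{(i)}|^2 .$$
*If $m\ge R(\nu+\log R)$, the resulting estimate of $PL(\psi)$ has squared error $O\big((\nu+\log^4R)/m\big)$ with probability at least $0.99$.*

*Proof.* Write $G=G(\psi)$ and $G_n=G(\psi_n)$. Below, $u$ is a unit vector of the appropriate dimension, $M$ is an $r\times d$ matrix with rows $M_i$, and sums run over $n\ge1$. By (2.1), $\mathbb ES_1=\frac12\operatorname{Var}\psi$.

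*The term $A$.* Its $i$th row is $\partial_iw\int_0^\infty\kappa_ie^{-\kappa_is}\nabla T_s\psi\,ds$. The Cauchy–Schwarz inequality gives
$$\|A\|_F^2\le\tfrac12RS_1,\qquad |A^Tu|^2\le S_1\int_0^\infty\big(u^TKe^{-sK}P\nabla w\big)^2ds .$$
By (3.2) and $P\Sigma P\preceq3K^{-1}$,
$$\mathbb E\big[|A^Tu|^2/\omega\big]\le9\,\mathbb ES_1\int_0^\infty u^TKe^{-2sK}u\,ds\lesssim\nu .$$

Since $\partial_uT_s=e^{-s}T_s\partial_u$ and $|\nabla w|\le1$, we have $|Au|\le\sup_s|T_s\partial_u\psi|$. Stein's maximal theorem [15, Chapter III] states that $\|\sup_s|T_s\phi|\,\|_{L^2}\lesssim\|\phi\|_{L^2}$. Hence $\mathbb E|Au|^2\lesssim1$. Finally,
$$\mathbb E\langle A,M\rangle^2\le\sum_i\|\kappa_i\partial_{M_i}\psi^{(i)}\|_{L^2}^2\le\|G\|\,\|M\|_F^2 .$$

*The term $B$.* Each estimate starts from $|\nabla w|\le1$ and the orthogonality of Hermite degrees. Put $u(s)=s(K+s)^{-1}u$, so that $|u(s)|\le1$. By (2.1),
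$$\mathbb E|B^Tu|^2\le\sum_n\frac1n\sum_j\|\partial_{u(n)}^*\partial_j\psi_n\|_{L^2}^2\le\sum_nu(n)^TG_nu(n)+\operatorname{Var}\psi .\tag{A.3}$$
We have $|u'(s)|\le\min\{1/s,R/s^2\}$. Differentiating $u(s)^TG_nu(s)$ and using Cauchy–Schwarz in $n$ gives
$$\sum_nu(n)^TG_nu(n)\le\|G\|+2\int_1^\infty\sum_n|u(s)^TG_nu'(s)|\,ds\le\|G\|(3+2\log R).$$
Thus $\mathbb E|B^Tu|^2\lesssim\nu+\log R$. The middle expression of (A.3), summed over the $r$ coordinate vectors $u$, equals $\mathbb ES_2$. Hence $\mathbb ES_2\lesssim R(\nu+\log R)$. Also $\|B\|_F^2\le S_2$.

Next, $n/(\kappa_i+n)^2\le\min\{1/n,1/(4\kappa_i)\}$ and $\sum1/\kappa_i\le1$. Therefore
$$\mathbb E|Bu|^2\le\sum_{n,i}\frac{n}{(\kappa_i+n)^2}\Big(\|\partial_i\partial_u\psi_n\|_{L^2}^2+\|\partial_u\psi_n\|_{L^2}^2\Big)\le\tfrac54\|G\| .$$

The gradient has norm $\sqrt n$ on degree $n$. By adjointness, $\|\sum_i\partial_i^*\phi_i\|_{L^2}^2\le n\sum_i\|\phi_i\|_{L^2}^2$ for functions $\phi_i$ of Hermite degree $n-1$. Consequently,
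$$\mathbb E\langle B,M\rangle^2\le\sum_nn\Big\|\sum_i\frac{\partial_i^*\partial_{M_i}\psi_n}{\kappa_i+n}\Big\|_{L^2}^2\le\sum_{n,i}M_i^TG_nM_i\le\|G\|\,\|M\|_F^2 .$$

By these bounds and (3.2), Property A.3 applies to $(A+B)/\omega$ with
$$\sigma^2\asymp\nu+\log R,\qquad v\asymp1,\qquad b^2\asymp R(\nu+\log R)\lesssim m.$$
Since $\log^4b\lesssim\nu+\log^4R$, the claim follows. ∎

The remaining rows satisfy
$$\|QL(g)\|^2\le\|Q\Sigma Q\|\,\|G(g)\|\le12/R.\tag{A.4}$$
If $\delta<\infty$, we can instead sample $Y=Q\nabla w\nabla g^T$ with $S_1=|\nabla g|^2$. By (3.2), $\mathbb E[|Y^Tu|^2/\omega]\lesssim\delta/R$. Also $|Yu|\le|\partial_ug|$ and $|\langle Y,M\rangle|\le|M\nabla g|$. So Property A.3 applies with $\sigma^2\asymp1+\delta/R$, $v\asymp1$, and $b^2\asymp\delta$. The squared error is
$$O\Big(\frac{\delta/R+(1+\delta/m)\log^4\delta}{m}\Big).\tag{A.5}$$

Now consider Algorithm 1, in which $2\le R\le\min\{m,\delta\}$. If $R<\delta$, then $1/R=(\nu+\log R)/m$, and we use (A.4). If $R=\delta$, then $m\ge\delta$, and we use (A.5). In both cases, Property A.4 and (3.1) give
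$$\|\widehat H-H\|^2\lesssim\tau^2\,\frac{\nu+\log^4\min\{m,\delta\}}{m}.$$
The algorithm uses $O(m)$ queries, and each of its four random steps fails with probability at most $0.01$. Dividing $m$ by a constant meets the budget. For $m\lesssim\nu$, the estimate $\widehat H=G(g)$ suffices, since its error is at most $5\tau$. This proves the first bound in Proposition 4.1.

### A.3. Proof of Proposition 4.4

By density, we may assume that $F$ is a polynomial. With $X'$ an independent copy of $X$, define
$$J_0(F)=\mathbb E|F|^2,\qquad J_1(F)=\mathbb E\|\nabla F\|_{S_p}^2,\qquad J_2(F)=\mathbb E\|\partial_{X'}\nabla F(X)\|_{S_p}^2 .$$
For $\rho\succeq0$ with eigenvalues $\mu_j$, put $h(\rho)=\sum_j\mu_j\log(\operatorname{tr}\rho/\mu_j)$. Write $h(F)=h(\mathbb EFF^T)$. For a random matrix $Z\succeq0$, put
$$\operatorname{Ent}Z=\mathbb E\operatorname{tr}(Z\log Z)-\operatorname{tr}(\mathbb EZ\log\mathbb EZ).$$
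Direct computation gives $\operatorname{Ent}(FF^T)=h(F)+\operatorname{Ent}|F|^2$, and both terms are nonnegative.

We use the following known facts.

1. If $Z$ is a function of independent variables, then $\operatorname{Ent}Z\le\sum_i\mathbb E\operatorname{Ent}_iZ$, where $\operatorname{Ent}_i$ acts on the $i$th variable alone [12].
2. $\operatorname{Ent}|F|^2\le2\,\mathbb E\|\nabla F\|^2\le2J_1(F)$ [11].
3. $h(\rho_1+\rho_2+\rho_3)\le\sum h(\rho_i)+(\log3)\sum\operatorname{tr}\rho_i$ [16, Theorem 11.10].
4. $\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\frac{\pi^2}4\,\mathbb E\|\partial_{X'}\Phi(X)\|^2$ for smooth $\Phi$ with values in any normed space [17].
5. $\mathbb E_{X'}\|\mathbb E_X[(X'\cdot X)\Phi(X)]\|_{S_p}^2\le K_p^2\,\mathbb E\|\Phi\|_{S_p}^2$, with $K_p$ independent of all dimensions. This is the Gaussian $K$-convexity of $S_p$, which follows from its nontrivial type by Pisier's theorem [18, Section 7.4].

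**Step 1: an entropy inequality.** We claim that, for every integer $n\ge1$,
$$h(F)\le2nJ_0(F)+C_p\big(J_1(F)+J_2(F)/n\big).\tag{A.6}$$

Fix $d$ and $D$. Let $\Lambda$ be the best constant in $h\le\Lambda(J_0+J_1+J_2)$ over all polynomial maps $\mathbb R^d\to\mathbb R^D$. It is finite, because $h\le J_0\log D$.

Decompose any such map as $\phi(x)=a+Mx+\widetilde\phi(x)$, where $a=\mathbb E\phi$ and $M=\mathbb E\nabla\phi$. Then
$$\mathbb E\phi\phi^T=aa^T+MM^T+\mathbb E\widetilde\phi\widetilde\phi^T,\qquad h(aa^T)=0.$$
Let $s_j$ be the singular values of $M$, and put $c_p=2/(2-p)$. Since $\log x^2\le c_px^{2-p}$,
$$h(MM^T)\le c_p\|M\|_F^{2-p}\sum_js_j^p\le c_p\|M\|_{S_p}^2\le c_pJ_1(\phi).$$
The Poincaré inequality and Fact 4 give $J_0(\widetilde\phi)\le J_1(\widetilde\phi)\le\frac{\pi^2}4J_2(\phi)$. Also $J_2(\widetilde\phi)=J_2(\phi)$. Hence $h(\widetilde\phi)\le6\Lambda J_2(\phi)$, and Fact 3 yields
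$$h(\phi)\le2J_0(\phi)+c_pJ_1(\phi)+6\Lambda J_2(\phi).\tag{A.7}$$

Now write $X=n^{-1/2}(X_1+\dots+X_n)$ with independent standard Gaussian vectors $X_i$. Let
$$\phi(x)=F\big(n^{-1/2}(x+X_2+\dots+X_n)\big).$$
Then $\mathbb EJ_l(\phi)=n^{-l}J_l(F)$ for $l=0,1,2$. Facts 1 and 2, followed by (A.7), give
$$h(F)\le n\,\mathbb E\big[h(\phi)+2J_1(\phi)\big]\le2nJ_0(F)+(c_p+2)J_1(F)+\frac{6\Lambda}{n}J_2(F).\tag{A.8}$$
Taking $n=12$ shows that $\Lambda\le\max\{24,\,c_p+2,\,\Lambda/2\}$. Since $\Lambda$ is finite, $\Lambda\le\max\{24,c_p+2\}$. Substituting this into (A.8) proves (A.6).

**Step 2: the eigenvalue tail.** Normalize so that $\mathbb EF=0$ and $J_1(F)=1$. The Poincaré inequality gives $\sum\lambda_j\le1$, so we may assume $R\ge e^8$.

Let $F'$ be the projection of $F$ onto the eigenvectors with index $j>R$. Then $J_1(F')\le1$ and $\operatorname{Cov}F'\preceq I/R$. Our goal is to bound $a=J_0(F')$.

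Put $n=\lfloor\frac18\log R\rfloor$, $\widetilde F=T_{1/n}F'$, and $\widetilde a=J_0(\widetilde F)$. The Hermite expansion gives
$$a\le\widetilde a+2/n,\qquad\operatorname{Cov}\widetilde F\preceq I/R.$$
Since $\nabla T_s=e^{-s}T_s\nabla$, Jensen's inequality gives $J_1(\widetilde F)\le1$. Mehler's formula gives
$$\partial_{x'}\nabla T_sF'(x)=\frac{e^{-2s}}{\sqrt{1-e^{-2s}}}\;\mathbb E\Big[(x'\cdot X)\,\nabla F'\big(e^{-s}x+\sqrt{1-e^{-2s}}\,X\big)\Big].$$
By Fact 5, $J_2(\widetilde F)\le K_p^2n/2$. Therefore (A.6) implies
$$\widetilde a\log(\widetilde aR)\le h(\widetilde F)\le\tfrac14\widetilde a\log R+C_p'.$$
Either $\widetilde a\le R^{-1/2}$, or the left side is at least $\frac12\widetilde a\log R$ and then $\widetilde a\le4C_p'/\log R$. In both cases $a\le C_p''/\log R$. ∎

### A.4. Proof of Proposition 4.1: the bound $\delta/\log\delta$

We first dualize Proposition 4.4. The argument parallels the construction of Stein kernels from a Poincaré inequality in [19].

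**Property A.5.** *Let $V:\mathbb R^d\to\mathbb R^D$ be centered, with $\|\mathbb EVV^T\|\le4$ and $\mathbb E|V|^2\le4\delta$. There is a $D\times d$ matrix field $W$ with $\mathbb E\|W\|^2\lesssim\delta/\log\delta$ such that $\mathbb E[\phi V]=\mathbb E[W\nabla\phi]$ for every Lipschitz function $\phi$.*

*Proof.* Take $p=3/2$ and $R=\lceil\sqrt\delta\rceil$. Split a centered $F\in H^1$ along the top $R$ eigenvectors of its covariance and their complement. The Poincaré inequality and Proposition 4.4 give
$$|\mathbb E[V\cdot F]|\lesssim\big(\sqrt R+\sqrt{\delta/\log R}\big)J_1(F)^{1/2}\lesssim\sqrt{\delta/\log\delta}\;J_1(F)^{1/2}.$$
By the Hahn–Banach theorem, the functional $\nabla F\mapsto\mathbb E[V\cdot F]$ extends to $L^2(S_{3/2})$ with the same norm. It is represented by a field $W\in L^2(S_3)$, and $\|W\|\le\|W\|_{S_3}$. Take $F$ to be $\phi$ times a coordinate vector. ∎

We may assume that $\delta$ exceeds a large constant. Otherwise Appendix A.2 applies with $\nu=\delta$, since $\operatorname{Var}f\le\operatorname{tr}H$. We may also assume $m\ge\delta/\log\delta$, since otherwise $\widehat H=G(g)$ suffices.

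Run the pilot with $R=\delta^{1/4}$, and write $x=(z,y)$ with $z=Px$ and $y=Qx$. Define
$$\bar g(y)=\mathbb E[g\mid y]-y\cdot\mathbb E\nabla_yg,\qquad g'=g-\bar g .$$
Then $\nabla\bar g$ is centered, $G(\bar g)\preceq QG(g)Q$, and $\|G(g')\|\le16$. The Poincaré inequality in $z$, used as in [3], gives
$$\operatorname{Var}g'\le\operatorname{tr}\big(PG(g)P\big)+|\mathbb E\nabla_yg|^2\le4(R+1).$$

We estimate the three terms of
$$L(g)=QL(g)+PL(g')+PL(\bar g).$$
By (A.5), the first has squared error $O(\delta^{3/4}/m)$. By Property A.4 with $\nu=R+1$, the second has squared error $O(\delta^{1/4}/m)$.

For the third term, let $W(y)$ be the field of Property A.5 for $V=\nabla_y\bar g$. Integrate by parts in $z$, and then use that property for each fixed $z$:
$$PL(\bar g)=\mathbb E[z\,w\,V^T]=\mathbb E\big[z\,(W\nabla_yw)^T\big].$$
Sample with $S_1=|z|^2\|W\|^2$, whose mean is $O(\delta^{5/4})$. Put
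$$Y=z(W\nabla_yw)^T/\omega,\qquad\zeta=|z|\,W\nabla_yw/\omega .$$
Then $Y^TY=\zeta\zeta^T$, and (3.2) gives $\|Y\|_F=|\zeta|\le b:=C\delta^{5/8}$. Write $\mathbb E_\omega$ for expectation under the sampling density. Independence of $z$ and $y$ gives
$$\|\mathbb E_\omega YY^T\|\le3\,\mathbb E\|W\|^2\lesssim\delta/\log\delta .$$

Apply Property A.2 to $\zeta/b$ with parameter $\delta^{3/4}$. This costs $O(\delta^{3/4}\log\delta)=O(m)$ queries. It returns a projector $P'$ of rank at most $\delta^{3/4}$ such that $Q'=I-P'$ satisfies
$$\|Q'\,\mathbb E_\omega[\zeta\zeta^T]\,Q'\|\lesssim\delta^{1/2}.$$
Since $|\langle YQ',M\rangle|\le|MQ'\zeta|$, Property A.3 applies to $YQ'$ with
$$\sigma^2\asymp\delta/\log\delta,\qquad v^2\asymp\delta^{1/2},\qquad b^2/m\lesssim\delta^{1/4}\log\delta.$$
It estimates $PL(\bar g)Q'$ with squared error $O\big(\delta/(m\log\delta)\big)$.

The last block, $PL(\bar g)P'$, is the mean of $P\nabla w\,(P'\nabla\bar g)^T$. This matrix has mean square Frobenius norm at most $4\delta^{3/4}$, so plain Monte Carlo gives squared error $O(\delta^{3/4}/m)$.

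Including the estimate of $\Sigma$, there are seven random steps. Each uses $O(m)$ fresh queries and fails with probability at most $0.01$. Substituting into (3.1) and rescaling $m$ completes the proof of Proposition 4.1. ∎

### A.5. Proof of Proposition 4.2

**Property A.6.** *The estimates (5.1) hold for all sufficiently small $\eta$.*

*Proof.* As $\eta\to0$, the three quantities tend to $1$, $\operatorname{Var}\|t\|_\infty$, and $\mathbb E\min\{1,\Delta\}$. Here $\Delta$ is the gap between the two largest $|t_j|$. The bound $\operatorname{Var}\|t\|_\infty\lesssim1/\log n$ is classical [20].

Choose $a\le\sqrt{2\log n}$ with $\mathbb P(|t_1|>a)=1/n$, and put $a'=1/(a+2)$. The hazard rate of $|t_1|$ at $s$ is at most $s+1$, so $\mathbb P(|t_1|>a+a')\ge1/(en)$. With probability at least $e^{-2}$, one $|t_j|$ exceeds $a+a'$ and all others are at most $a$. Hence $\mathbb E\min\{1,\Delta\}\ge e^{-2}a'$. ∎

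The next property adapts the rotation-invariance argument used in lower bounds for trace estimation [21].

**Property A.7.** *The Gaussian mean of $\xi_j$ is $\sigma_j\mu$, where $\mu\gtrsim k^{-1/2}$. If $\sigma_j$ is uniform, then $q\le k/2$ adaptive products $\Pi_jy$ identify it with probability at most $\frac12+\frac12\sqrt{q/k}$.*

*Proof.* Let $U,U'$ be independent chi-squared variables with $k$ degrees of freedom, and let $Z$ be an independent standard normal. By symmetry, $\mathbb E\xi_j=\sigma_j\mu$ with
$$\mu=\mathbb E\Big[\tanh\big(\sqrt{1+U+Z^2}-\sqrt{1+U'}\big)-\tanh\big(\sqrt{1+U}-\sqrt{1+U'}\big)\Big].$$
The integrand is nonnegative. It is at least $c/\sqrt k$ on the event where $|U-k|,|U'-k|\le2\sqrt k$ and $1\le|Z|\le2$. This event has probability bounded below.

For the second claim, suppose that $i$ informative products have been observed. The queries and answers span an invariant subspace of dimension $2i$ on which $\Pi_j$ has rank $i$. Conditionally on $\sigma_j$ and the past, $\Pi_j$ is uniform on the orthogonal complement. We may therefore assume that the next query is a unit vector $y$ in that complement.

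The answer is $\varrho y+\sqrt{\varrho(1-\varrho)}\,y'$. Here $y'$ is a uniform unit vector in the complement, orthogonal to $y$ and independent of $\varrho$. With $a=(k-i)/2$, the law of $\varrho$ is $\mathrm{Beta}(a+\frac12,a)$ or $\mathrm{Beta}(a,a+\frac12)$, according to the sign. The relative entropy between these laws is
$$\tfrac12\big(\Psi(a+\tfrac12)-\Psi(a)\big)\le\frac1{2a}\le\frac2k,$$
where $\Psi$ is the digamma function. The chain rule and Pinsker's inequality bound the total variation distance between the two transcripts by $\sqrt{q/k}$. ∎

**Parameters.** Let $n$ be the largest integer with $3\le n\le\delta$ and $n/\log n\le\nu$. Then $n/\log n\asymp\nu_*$ and $\log n\asymp\log\nu_*$. Put $q=\lceil40m/n\rceil$ and $k=400q$. Consider the family (5.2), whose ambient dimension is $O(n+m/n)$. Draw the pairs $(\sigma_j,\Pi_j)$ independently, with uniform signs.

**The matrix $H$.** Since the $\chi_j$ have disjoint supports, $|\nabla f-\nabla g|\le c_0\tau/2$. The blocks of $H$ are as follows.

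- The function $f$ is even in $y$, so $H_{zy}$ and $H_{ty}$ vanish. Also $\|H_{yy}\|\le c_0^2/8$.
- The mean $\mathbb E\xi_j^2$ does not depend on $\sigma_j$ or $\Pi_j$. Together with $\mathbb E\sin z=0$ and the signed permutation symmetry, this gives $H_{tt}=\lambda I_n$. The number $\lambda\in[c_0^2/2,2c_0^2]$ is the same for all instances.
- Since $\mathbb E\chi_j=0$, the entry $H_{zz}$ equals $\ell^2$ plus an instance-independent number in $[0,c_0^2/16]$. Choose $\ell\ge0$ so that $H_{zz}=\lambda$. Then $g$ is the same for all instances.
- We have $\mathbb E\cos z=e^{-1/2}$ and $\mathbb E[\sin z\cos z]=0$. Moreover, $\mathbb E[\chi_i\partial_j\varphi]$ equals $\Gamma/n$ if $i=j$ and vanishes otherwise.

The last item gives
$$H_{tz}=\alpha\frac{\sigma}{\sqrt n},\qquad \alpha=\frac{c_0^2\,\tau\,\Gamma\mu}{4\sqrt e}\gtrsim\frac{\tau}{\sqrt{k\log n}} .$$
Since $H\succeq0$, we have $\alpha\le\lambda$, and so $\|H\|=\lambda+\alpha\le4c_0^2$. Furthermore,
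$$|\nabla f|^2\le9c_0^2n,\qquad\operatorname{tr}H\ge c_0^2n/2,\qquad\operatorname{Var}f\lesssim c_0^2\,n/\log n .$$
For small $c_0$, every instance thus belongs to $\mathcal F(\tau,\nu,\delta)$ and has $\beta^2\le18$.

**A good direction reveals most signs.** Let $u=(u_z,u_t,u_y)$ be a unit vector. Let $n'$ count the indices for which $\widehat\sigma_j=\operatorname{sign}(u_zu_{t,j})$ equals $\sigma_j$, with ties broken arbitrarily. Then
$$u^THu\le\lambda+2\alpha\,u_z\,\frac{\sigma\cdot u_t}{\sqrt n}\le\lambda+\alpha\sqrt{n'/n}.$$
So a deficit of at most $\alpha/16$ forces $n'\ge7n/8$.

**Most signs cannot be learned.** We use Assouad's method. Let $N_j$ be the number of queries whose $t$ component lies in the support of $\chi_j$. Then $\sum_jN_j\le m$. All other queries are answered without reference to $\Pi_j$, and each of these $N_j$ queries can be answered from one product $\Pi_jy$.

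Simulate the other projectors, and stop the algorithm if it asks for more than $q$ such products. Property A.7 gives
$$\mathbb P(\widehat\sigma_j=\sigma_j)\le\tfrac12+\tfrac1{40}+\mathbb EN_j/q .$$
Summing over $j$ yields $\mathbb En'\le0.55\,n$. By Markov's inequality, the deficit is at most $\alpha/16$ with probability at most $0.55\cdot\frac87<\frac23$. The same holds for at least one fixed instance.

Finally, suppose $\|\widehat H-H\|\le\alpha/32$. A leading eigenvector of the symmetric part of $\widehat H$ then has deficit at most $\alpha/16$. Therefore
$$e_m^2\ge\Big(\frac{\alpha}{32}\Big)^2\gtrsim\frac{\tau^2}{\log n}\min\Big\{1,\frac nm\Big\}\asymp\tau^2\min\Big\{\frac1{\log\nu_*},\frac{\nu_*}m\Big\}.\qquad∎$$
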